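# Do price and volatility jump together in every scale?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Itô semimartingale $X$ with volatility $c$ is sampled on $[0,T]$ with step $\Delta_n$. Whether $X$ and $c$ have common jumps depends on the scale in which $X$ is measured: the answer can differ for a price and for its logarithm. We ask whether some change of scale removes all common jumps, and find that this is governed by the activity index $\beta$ of the jumps of $X$. If $\beta<1/2$, the common jumps can be removed whenever they are at most proportional to the price jumps, and $1/2$ is sharp. If $\beta<1$, any finite number of them can be removed. If $\beta>1$, at most one scale removes them, up to affine maps, and we give a consistent test for its existence. When $c$ is an Itô semimartingale and $1<\beta\le3/2$, we estimate this scale uniformly at rate $\Delta_n^{1/4}$, up to a logarithmic factor. That rate cannot be improved, and for $\beta<1$ it is unattainable however smooth the scale is.

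## 1. Introduction

Jacod and Todorov [11] constructed tests for common jumps of a process $X$ and its volatility $c$, and found such jumps in S&P 500 futures. Their motivation came from hedging: if volatility moves with each price jump, the two risks cannot be managed separately.

The hypothesis they test is not invariant under a change of variable. The volatility of $e^X$ is $e^{2X}c$. So if the log-price has constant volatility, the price has a common jump with its volatility at every jump time. More generally, common jumps occur whenever
$$\log c_t=H(X_t)+V_t,\tag{1.1}$$
even if the factor $V$ never jumps with $X$. In this local-stochastic volatility model, a jump changes volatility only because it changes the price level. It brings no new source of risk, and the common jumps disappear in the scale $\phi$ given by $\phi'=e^{-H/2}$.

This raises the question studied here. *Do price and volatility jump together in every scale, or is there a scale in which they do not?* In the second case we also want to recover the scale, that is, the function $H$. Without jumps this would be hopeless, since $H(X)$ could be absorbed into $V$.

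Each price jump supplies one linear equation for $H$, linking its values at two points. No two equations share a point, so only the continuity of $H$ ties them together. When the jumps have finite variation, this tie is too weak for the small jumps to constrain any given one. When they have infinite variation, any two nearby levels are almost exactly the endpoints of some jump. That jump leaves two much shorter gaps, which are bridged in turn. Two levels are thereby joined, up to an error $\varepsilon$, by a number of jumps that is only a power of $\log(1/\varepsilon)$. As a result, the whole function $H$ can be estimated almost as accurately as a single volatility jump.

The closest earlier work is by Jacod, Klüppelberg and Müller [8, 9], who study relations of a prescribed form between price and volatility jumps, and their correlation. The tests of [11] are extended to noisy prices in [5]. Leverage effects in the presence of jumps are estimated in [1], and Liu [13] gives minimax rates for the continuous leverage under infinite variation. In these works the scale is fixed beforehand. Podolskij and Rosenbaum [15] test whether volatility is a function of the price alone, which leaves no room for a stochastic factor. In models like (1.1), the local factor is usually calibrated to options; see [3]. We know of no earlier result on (1.1) with $H$ unknown and $V$ unrestricted apart from its regularity and its jump times.

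Two tools are borrowed. The recursive bridging is a small-scale version of the binary hierarchies of long-range percolation, for which see Benjamini and Berger [4] and especially Biskup [6]. The local volatility estimator is of the characteristic function type used in [12].

Section 2 gives the model. Section 3 answers the question for a fully observed path, and Section 4 for discrete observations. Section 5 concludes, and Section 6 contains all proofs.

## 2. Setting and assumptions

On a filtered space satisfying the usual conditions, let
$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int_E\delta(s,z)(\mu-\nu)(ds,dz),\qquad c=\sigma^2.$$
Here $W$ is a Brownian motion, $\mu$ is a Poisson measure with compensator $\nu=ds\otimes\lambda(dz)$, and $\delta$ is predictable. Let $F_t$ be the image of $\lambda$ under $\delta(t,\cdot)$, restricted to $\mathbb R\setminus\{0\}$. Below, $C$ is a constant, $r,\beta\in(0,2)$ and $v\in(0,1/2]$.

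**Assumption (A-$r$).** The process $c$ is càdlàg, $1/C\le c\le C$ and $|b|\le C$. We have $|\delta(t,z)|\le\gamma(z)\le C$ for a nonrandom $\gamma$ with $\int\gamma^r d\lambda\le C$. The measures $F_t$ have no atom.

**Assumption (S-$\beta$).** (A-$r$) holds for some $r<2$, and $F_t$ has a density $f_t$ with
$$f_t(x)\le C|x|^{-1-\beta}\quad(x\ne0),\qquad f_t(x)\ge C^{-1}x^{-1-\beta}\quad(0<x\le1/C).$$

**Assumption (V-$v$).** We have $\sum_{s\le T}(\Delta c_s)^2<\infty$ a.s., and for every finite stopping time $S$ and $t\le1$,
$$\mathbb E\Big(\sup_{s\le t}|c_{S+s}-c_S|^2\,\Big|\,\mathcal F_S\Big)\le Ct^{2v}.$$

The results extend by localization to processes that coincide with such a process before a sequence of stopping times tending to infinity. Apart from the conditions on $F_t$, these are the localized forms of (H-$r$) and (K-$v$) in [11], or consequences of them. An Itô semimartingale volatility corresponds to $v=1/2$. No regularity in time is required of $f_t$. A lower bound on the negative jumps instead would do, after replacing $X$ by $-X$.

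A *scale* is a function $\phi$ whose derivative is positive and locally Lipschitz. This is the regularity under which Itô's formula keeps the drift locally bounded. The process $\phi(X)$ has the same jump times as $X$, and its volatility is $\phi'(X)^2c$.

Let $(T_p)$ enumerate the jump times of $X$ in $(0,T]$. Write $I_p$ for the closed interval with endpoints $X_{T_p-}$ and $X_{T_p}$, and set
$$D_ph=h(X_{T_p})-h(X_{T_p-}),\qquad d_p=\log c_{T_p}-\log c_{T_p-}.$$
With $H=-2\log\phi'$, the process $\phi(X)$ has no common jump with its volatility exactly when
$$D_pH=d_p\qquad\text{for all }p.\tag{2.1}$$
As in [11], our hypotheses are sets of paths:
$$\Omega^{\rm rem}=\{\text{(2.1) has a Lipschitz solution}\}\ \subset\ \Omega^{\rm lin}=\Big\{\sup_p|d_p|/|I_p|<\infty\Big\}.$$
On $\Omega^{\rm rem}$ we call the common jumps *removable*. The solution may depend on the path. Model (1.1) is the case where it does not.

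Nothing can be learned at levels that $X$ does not visit. For a compact interval $I$ with nonempty interior, and $a>0$, put
$$\Omega_I(a)=\Big\{\int_0^T1_J(X_t)\,dt\ge a|J|\text{ for all intervals }J\subset I\Big\},\qquad\Omega_I=\bigcup_{a>0}\Omega_I(a).$$

**Proposition 2.1.** *Assume (A-$r$). Almost surely, for almost every $t\le T$, the point $X_t$ is interior to an interval $I$ with rational endpoints for which $\Omega_I$ occurs.*

## 3. Removing common jumps by a change of scale

### 3.1. Jumps of finite variation

**Theorem 3.1.** *Under (A-1), the following hold almost surely.*

*(i) For each $p$ there is a Lipschitz function $h$ with $D_ph=1$ and $D_qh=0$ for all $q\ne p$.*

*(ii) For each interval $I$ there is a Lipschitz function $h$, not constant on $I$, with $D_ph=0$ for all $p$.*

Thus any finite number of common jumps can be removed without creating new ones, and a solution of (2.1) is never unique up to a constant. In particular, with finite activity the common jumps found by the tests of [11] are always removable. The next result says how far this remains true.

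**Theorem 3.2.** *(i) Assume (A-1/2). Almost surely, for every sequence $(y_p)$ with $\sup_p|y_p|/|I_p|<\infty$, there is a Lipschitz function $H$ with $D_pH=y_p$ for all $p$. Hence $\Omega^{\rm rem}=\Omega^{\rm lin}$ a.s.*

*(ii) For each $\beta>1/2$ there is a process, locally satisfying (S-$\beta$) and (V-1/2), with $\mathbb P(\Omega^{\rm lin})=1$ and $\mathbb P(\Omega^{\rm rem})=0$.*

### 3.2. Jumps of infinite variation

For $\beta>1$ we fix a number $\kappa$ and define $\chi$ by
$$1<\kappa<\frac{1+\beta}2,\qquad\chi=\frac{\log2}{\log\kappa}.$$
We say that jump $p$ is *inside* $I$ if $I_p$ lies in the interior of $I$. "Hölder" means Hölder continuous with some positive exponent, and $\operatorname{osc}_Ih=\sup_Ih-\inf_Ih$.

**Theorem 3.3.** *Assume (S-$\beta$) with $\beta>1$. Almost surely on $\Omega_I$, the following hold, with $p$ ranging over the jumps inside $I$.*

*(i) There is a finite $\Gamma(\omega)$ such that, for all $t\in(0,1/2]$ and all 1-Lipschitz functions $h$ on $I$,*
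$$\sup_p|D_ph|\le t\quad\Longrightarrow\quad\operatorname{osc}_Ih\le\Gamma\,t\,(\log(1/t))^\chi.$$

*(ii) A Hölder function $h$ on $I$ with $D_ph=0$ for all but finitely many $p$ is constant.*

*(iii) A Hölder function $h$ on $I$ with $\sup_p|D_ph|/|I_p|<\infty$ is Lipschitz.*

By (ii), a scale that removes the common jumps is unique on $I$ up to an affine map. Moreover, if there are finitely many common jumps inside $I$, and at least one, then no scale removes them. Both statements are the opposite of Theorem 3.1.

## 4. Construction of the estimator and the test

### 4.1. Preliminaries

We observe $X_{i\Delta_n}$ for $i\Delta_n\le T$, and write $\Delta_i^nX=X_{i\Delta_n}-X_{(i-1)\Delta_n}$. To lighten the notation we take $I=[0,1]$. For another interval, one uses its own dyadic subdivision.

A *cell* of level $j$ is a closed dyadic subinterval of $I$ of length $2^{-j}$. A *box* of level $j$ is a product $B=J\times J'$ of two such cells, with $J$ to the left of $J'$ and
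$$2^{-j}\le\operatorname{dist}(J,J')\le2^{-j/\kappa}.$$
Set
$$k_n=\big[\Delta_n^{-2v/(1+2v)}\big],\qquad\bar\varepsilon_n=\Delta_n^{v/(1+2v)},\qquad\varepsilon_n=\bar\varepsilon_n\vee\Delta_n^{1-\beta/2},\qquad\Lambda_n=\log(1/\Delta_n),$$
and let $j_n$ be the least integer with $2^{-j_n}\le\varepsilon_n$. The volatility and its jumps are estimated by
$$\widehat c_i=-2\log\Big(\frac1{k_n}\sum_{l=1}^{k_n}\cos\frac{\Delta^n_{i+l}X}{\sqrt{\Delta_n}}\Big),\qquad\widehat d_i=\log\widehat c_i-\log\widehat c_{i-k_n-1}.$$
We put $\widehat c_i=1$ if the average is not in $(0,1)$ or the window leaves the sample. The residual of a function $h$ in (2.1) is
$$R_i(h)=\big|\widehat d_i-h(X_{i\Delta_n})+h(X_{(i-1)\Delta_n})\big|.$$

### 4.2. Estimating the scale and testing its existence

Let $\mathcal I(B)$ be the set of $i$ with $(X_{(i-1)\Delta_n},X_{i\Delta_n})\in B$. Let $\mathcal I_0$ be the set of $i$ for which both observations lie in $I$ and $|\Delta^n_iX|\ge1/\Lambda_n$. Define
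$$Q_n(h)=\max_{i\in\mathcal I_0}R_i(h)\ \vee\ \max_B\ \operatorname*{median}_{i\in\mathcal I(B)}R_i(h),$$
where $B$ runs over the boxes of level at most $j_n$ with $\mathcal I(B)\ne\varnothing$. The median of $N$ numbers is the $\lceil N/2\rceil$th smallest, and an empty maximum is $0$. Medians are needed because the windows around some small jumps contain other volatility jumps.

Let $\widehat H_n$ be a measurable minimizer of $Q_n$ among the $\Lambda_n$-Lipschitz functions on $I$ that vanish at $0$. The critical region is
$$C_n=\{Q_n(\widehat H_n)>\varepsilon_n\Lambda_n^3\}.$$
The alternative, that the common jumps are *intrinsic*, is
$$\Omega^{\rm int}_I=\{\text{no Hölder function on }I\text{ satisfies (2.1) for the jumps inside }I\}.$$
On $\Omega^{\rm lin}\cap\Omega_I$, Theorem 3.3(iii) allows "Hölder" to be replaced by "Lipschitz" here.

**Theorem 4.1.** *Assume (S-$\beta$) with $\beta>1$, and (V-$v$).*

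*(i) On $\Omega^{\rm rem}\cap\Omega_I$, any Lipschitz solution $H$ of (2.1) satisfies*
$$\operatorname{osc}_I(\widehat H_n-H)=O_{\mathbb P}\big(\varepsilon_n\Lambda_n^{2+\chi}\big).$$
*On $\Omega_I(a)$, this is uniform over models with the same constants and over $H$ with a given Lipschitz constant.*

*(ii) We have*
$$\mathbb P(C_n\cap\Omega^{\rm rem}\cap\Omega_I)\to0,\qquad\mathbb P(C_n^c\cap\Omega_I^{\rm int}\cap\Omega_I)\to0.$$

In the terminology of [11], the test has asymptotic size $0$ and power $1$. If $\beta\le(2+2v)/(1+2v)$, then $\varepsilon_n=\bar\varepsilon_n$. For $v=1/2$ and $1<\beta\le3/2$, the rate is therefore $\Delta_n^{1/4}$ up to logarithms. This is the rate that the limit theorems of [11] approach for a single volatility jump, and here it holds uniformly for a function that is merely Lipschitz.

### 4.3. Lower bounds

Let $Y$ be the symmetric pure-jump Lévy process with Lévy density $|x|^{-1-\beta}1_{\{|x|\le1\}}$. The process $X^0=W+Y$ satisfies (2.1) with $H=0$.

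**Theorem 4.2.** *Let the nonrandom functions $H_n$ be of one of the following two kinds, with $\eta_n>0$.*

*(i) $\beta\in(0,2)$ and $H_n(x)=\eta_nx$, where $\eta_n=o(\bar\varepsilon_n)$.*

*(ii) $\beta<1$ and $H_n(x)=\eta_n^m\psi(x/\eta_n)$, where $m\ge1$ is an integer, $\psi\ne0$ is smooth and supported in $[-1,1]$, and $\eta_n^{m-1+1/\beta}=o(\bar\varepsilon_n)$.*

*Then there are processes $X^n$ satisfying (2.1) with $H=H_n$, such that the total variation distance between the laws of $(X^n_{i\Delta_n})_{i\Delta_n\le T}$ and $(X^0_{i\Delta_n})_{i\Delta_n\le T}$ tends to $0$.*

*With probability tending to one, $X^n$ coincides on $[0,T]$ with a process satisfying (S-$\beta$) and (V-$v$) with constants independent of $n$. For some $a>0$ and some interval $I$ around $0$, the event $\Omega_I(a)$ has probability at least $9/10$ for $X^0$ and, when $n$ is large, for $X^n$.*

So, for large $n$ and under one of the two models, any estimator has an error of at least $\frac12\operatorname{osc}_IH_n$ on a subset of $\Omega_I(a)$ of probability at least $1/3$. By (i), Theorem 4.1 is optimal up to logarithms when $\varepsilon_n=\bar\varepsilon_n$.

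In (ii), the first $m$ derivatives of $H_n$ are uniformly bounded. Thus, for $\beta<1$, no estimator over that class converges faster than
$$\bar\varepsilon_n^{\ m\beta/(1+(m-1)\beta)},$$
and the exponent is less than $1$ for every $m$. The transition at $\beta=1$ therefore persists when the scale is smooth and nonrandom.

### 4.4. Practical aspects

The index $\beta$ need not be known exactly. A lower bound greater than $1$ determines $\kappa$. An upper bound smaller than $2$ may replace $\beta$ in $\varepsilon_n$, at the corresponding cost in the rate. The interval $I$ should be one where the observations are dense.

The estimates of $\beta$ for individual stocks in [2] exceed $1$, which is the range where the question can be decided. Our thresholds are asymptotic, however. We have not studied finite samples or microstructure noise.

## 5. Conclusion

Below activity $1/2$, the only obstacle to removing common jumps is that they be disproportionately large. Above activity $1$, the small jumps determine the only possible scale, and every large jump can be checked against it.

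We have not treated the critical case $\beta=1$, the exact rate for $\beta<1$, or the best power of the logarithm. Nor do we claim optimality when the term $\Delta_n^{1-\beta/2}$ dominates. Up to a logarithm, that term is the Jacod–Reiss bound [10] for integrated volatility.

## 6. Proofs

### 6.1. Preliminaries

Constants $K$ depend only on $T$, $\kappa$ and the constants in the assumptions, unless a subscript says otherwise. We choose the $T_p$ to be stopping times, unless we renumber them pathwise.

We use the energy inequality [7, Chapter VI]. If $A$ is adapted, right-continuous and increasing, with $A_{0-}=0$ and $\mathbb E(A_\infty-A_{S-}\mid\mathcal F_S)\le M$ for all stopping times $S$, then
$$\mathbb E(A_\infty^q)\le q!\,M^q\quad(q\in\mathbb N),\qquad\text{hence}\qquad\mathbb E\,e^{A_\infty/(2M)}\le2.\tag{6.1}$$

The following bound is a standard estimate of Krylov type.

**Lemma 6.1.** *Assume (A-$r$). For a stopping time $S\le T$ and an $\mathcal F_S\otimes\mathcal B(\mathbb R)$-measurable $\varphi\ge0$,*
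$$\mathbb E\Big(\int_S^T\varphi(X_t)\,dt\,\Big|\,\mathcal F_S\Big)\le K\int\varphi(x)\,dx.$$

*Proof.* First let $\varphi$ be nonrandom, continuous and compactly supported. Take $g$ with $g''=\varphi$ and $0\le g'\le\|\varphi\|_1$. The jump terms in Itô's formula are nonnegative, so
$$\frac12\int_S^T\varphi(X_t)c_t\,dt\le g(X_T)-g(X_S)-\int_S^Tg'(X_{t-})\,dX_t.$$
The right side has conditional mean at most $K\|\varphi\|_1$. Using a countable dense family of such $\varphi$, we see that the conditional mean occupation measure is a.s. dominated by $K\,dx$. ∎

*Proof of Proposition 2.1.* We may assume $r\ge1$. Let $L^x$ be the semimartingale local time at time $T$, so that $\int_0^T\varphi(X_t)c_t\,dt=\int\varphi(x)L^x\,dx$.

Take $\eta=y-x\in(0,1]$ and $g(u)=(u-x)^+-(u-y)^+$. The Meyer–Itô formula [16, Chapter IV] gives
$$\begin{aligned}\tfrac12(L^x-L^y)={}&g(X_T)-g(X_0)-\int_0^T1_{(x,y]}(X_t)(b_t\,dt+\sigma_t\,dW_t)\\&-\int_0^T\!\!\int\big(g(X_{t-}+\delta)-g(X_{t-})\big)\,d(\mu-\nu)\\&-\int_0^T\!\!\int\big(g(X_t+\delta)-g(X_t)-g'(X_t)\delta\big)\,d\lambda\,dt.\end{aligned}$$
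We have $0\le g\le\eta$. Considering the points $u$ within distance $\gamma$ of $[x,y]$ gives
$$\int\sup_{|\delta|\le\gamma}|g(u+\delta)-g(u)|^2du\le3\eta\gamma^2,$$
$$\int\sup_{|\delta|\le\gamma}|g(u+\delta)-g(u)-g'(u)\delta|\,du\le4\gamma(\gamma\wedge\eta)\le4\gamma^r\eta^{2-r}.$$
By Lemma 6.1 and (6.1), the drift term and the two predictable brackets are $O(\eta)$ in every $\mathbb L^q$, and the last term is $O(\eta^{2-r})$. The martingale terms have jumps bounded by $\eta$. So the Burkholder–Rosenthal inequality yields
$$\|L^x-L^y\|_q\le K_q\,|x-y|^{(1/2)\wedge(2-r)}.\tag{6.2}$$
By Kolmogorov's criterion, $L$ has a continuous version. Then $\Omega_I$ occurs for every compact interval $I\subset\{L>0\}$, and $X$ spends no time in $\{L=0\}$. ∎

### 6.2. Proof of Theorem 3.1

*Step 1.* Almost surely, the endpoints of the $I_p$ are all distinct. Indeed, by Lemma 6.1, $X$ spends no time after $T_p$ at the endpoints of $I_p$, so no later jump starts there. Since $F_t$ has no atom, no later jump ends there.

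*Step 2.* Write $s_p=X_{T_p-}$. Let $\mathcal P_k$ be the finite set of jumps whose mark $z$ satisfies $\gamma(z)>1/k$. Put
$$G(\eta,u)=\sum_{p\in\mathcal P_k}\ \sum_{q\ne p,\ |I_q|\le u}\big|I_q\cap[s_p-\eta,s_p+\eta]\big|.$$
If $T_q<T_p$, the summand has integral $2\eta|I_q|$ in the variable $s_p$. If $T_q>T_p$ and jump $q$ has mark $z$, put $g=\gamma(z)\wedge u$. The summand is then at most $(g\wedge2\eta)1_{\{|s_q-s_p|\le\eta+g\}}$, whose integral in $s_q$ is at most $6\eta g$.

In each case, compensate the later jump and apply Lemma 6.1 at the earlier one. This gives
$$\mathbb E\,G(\eta,u)\le K_k\,\eta\int(\gamma\wedge u)\,d\lambda.$$
The integral tends to $0$ with $u$, and $G$ increases in $u$. By Fatou's lemma, a.s., $\liminf_{\eta\to0}G(\eta,u)/\eta<1$ for all small $u$.

*Step 3.* Fix $p\in\mathcal P_k$ and such a $u<|I_p|$. Only finitely many intervals are longer than $u$. Choose $\eta$ so that $G(\eta,u)<\eta$ and $s_p$ is the only one of their endpoints in $[s_p-\eta,s_p+\eta]$.

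Let $U^-$ and $U^+$ be the parts of $(s_p-\eta,s_p)$ and $(s_p,s_p+\eta)$ not covered by intervals of length at most $u$. Both have positive measure. Define $h$ by
$$h'=\frac{1_{U^+}}{|U^+|}-\frac{1_{U^-}}{|U^-|},\qquad h(-\infty)=0.$$
Then $h$ is constant on each short interval. It equals $-1$ at $s_p$ and vanishes at all other endpoints of long intervals. By Step 1, this proves (i).

*Step 4.* Since $\sum|I_p|<\infty$, we can choose $u$ so that the intervals of length at most $u$ have total length less than $|I|$. The endpoints of the longer intervals cut $I$ into finitely many pieces. One piece has an uncovered part of positive measure. Split this part at a point into two sets $U^-,U^+$ of positive measure, and define $h$ as above. This proves (ii). ∎

### 6.3. Proof of Theorem 3.2

*Step 1.* We first show that
$$\mathbb E\sum_{p\ne q}\frac{|I_p\cap I_q|}{|I_p|\vee|I_q|}<\infty.\tag{6.3}$$
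Let $T_p<T_q$, and put $x=|I_p|$, $x'=|I_q|\le\gamma(z)$ and $u=|s_q-s_p|$. The summand vanishes unless $u\le2(x\vee x')$, and it is at most $\sqrt{(x\wedge x')/(x\vee x')}$. It is therefore bounded by
$$\sqrt{2(x\wedge\gamma(z))/u}\ 1_{\{u\le2(x\vee\gamma(z))\}}.$$
The integral of this bound in $s_q$ is $8\sqrt{x\gamma(z)}$. By Lemma 6.1, the sum over later jumps has $\mathcal F_{T_p}$-conditional mean at most $K|I_p|^{1/2}$. Since $\mathbb E\sum_p|I_p|^{1/2}<\infty$, (6.3) follows.

*Step 2.* Renumber the intervals by decreasing length. By (6.3), there is $p_0$ such that
$$\sum_{q>p}|I_p\cap I_q|\le|I_p|/3\qquad(p\ge p_0).$$
The sets $E_p=I_p\setminus\bigcup_{q>p}I_q$ are disjoint. We have $E_q\cap I_p=\varnothing$ for $q<p$, and $|E_p|\ge2|I_p|/3$ for $p\ge p_0$.

Look for $H$ with $H'=\sum_{p\ge p_0}a_p1_{E_p}$. For $p\ge p_0$, the equation $D_pH=y_p$ reads
$$a_p=\frac{\operatorname{sign}(\Delta X_{T_p})\,y_p}{|E_p|}-\sum_{q>p}a_q\frac{|E_q\cap I_p|}{|E_p|}.$$
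The right side defines a contraction of $\ell^\infty$ with ratio $1/2$, so a bounded solution exists. The finitely many remaining equations are corrected with the functions of Theorem 3.1(i). This proves (i).

*Step 3.* Let $Y^+,Y^-$ be independent copies of the Lévy process $Y$ of Section 4.3, independent of $W$. Take
$$\log c=Y^+-Y^-,\qquad X=\int\sigma\,dW+Y^++Y^-.$$
Then $|d_p|=|I_p|$ for all $p$. By Proposition 2.1, it suffices to show that $\Omega^{\rm rem}\cap\Omega_I(a)$ is null for all $I$ and $a$.

Fix $\eta\in(0,1)$, let $u$ be small, and put $\ell=\eta u$. Choose $[|I|/\ell]$ disjoint intervals $J\subset I$ of length $\ell$. For each $J$ and each sign, count the jumps of $Y^\pm$ with size in $[u,u+\ell]$ that start from $X_{t-}\in J$. On $\Omega_I(a)$, each count has compensator at time $T$ at least
$$\rho=a\ell^2(2u)^{-1-\beta}.$$

Meyer's theorem [14] says that counting processes with continuous compensators and no common jumps become independent standard Poisson processes when each is run on the clock given by its compensator. We apply it after continuing each count beyond $T$ by an independent Poisson process. The probability that $\Omega_I(a)$ occurs and no $J$ receives both signs is then at most
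$$\big(1-(1-e^{-\rho})^2\big)^{[|I|/\ell]}.$$
This tends to $0$ as $u\to0$, because $\rho^2/\ell$ is a constant times $u^{1-2\beta}$.

So, a.s. on $\Omega_I(a)$, there are two jumps with $d_p\ge u$ and $d_q\le-u$ whose starting points differ by at most $\ell$ and whose end points differ by at most $2\ell$. A solution of (2.1) then has Lipschitz constant at least $2/(3\eta)$. Let $\eta\to0$ along a sequence. ∎

### 6.4. Proof of Theorem 3.3

For a box $B=J\times J'$ of level $j$, write $\ell=2^{-j}$, $u=\operatorname{dist}(J,J')$ and
$$\bar N_B=\ell^2u^{-1-\beta}\ge2^{\alpha j},\qquad\alpha=\frac{1+\beta}\kappa-2\in(0,1).$$
Let $B^-$ be obtained by replacing both cells by their middle halves. Let $B^+$ be obtained by enlarging both cells by $\ell/4$ on each side. A jump is *in* such a set if $(X_{T_p-},X_{T_p})$ belongs to it. There are at most $4^j$ boxes of level $j$.

**Lemma 6.2.** *For $a>0$ there are a constant $e_a>0$ and a random integer $j_0$, a.s. finite on $\Omega_I(a)$, such that for every box of level at least $j_0$, the set $B^-$ contains at least $e_a\bar N_B$ jumps. On $\Omega_I(a)$, the variable $j_0$ is tight uniformly over the models.*

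*Proof.* Let $N$ count the jumps in $B^-$, and let $\widetilde N$ be its compensator. If $3u\le1/C$, then on $\Omega_I(a)$,
$$\widetilde N_T\ge a\,\frac\ell2\cdot\frac\ell{2C}(3u)^{-1-\beta}=:2e_a\bar N_B.$$
The process $\exp(-N+(1-e^{-1})\widetilde N)$ is a supermartingale. Hence
$$\mathbb P\big(\Omega_I(a),\ N_T<e_a\bar N_B\big)\le e^{-e_a\bar N_B/4}.$$
Finally, $\sum_j4^j\exp(-e_a2^{\alpha j}/4)<\infty$. ∎

The next lemma is deterministic. For a function $h$ on $I$, let $w(j)=\sup_{|x-y|\le2^{-j}}|h(x)-h(y)|$.

**Lemma 6.3.** *Let $\theta\in(0,1]$. There is $j_*=j_*(\kappa,\theta)$ with the following property. Suppose that $j_*\le j_0\le j_1$, and that every box of level between $j_0$ and $j_1$ contains a point $(x',y')$ with*
$$|h(y')-h(x')|\le t+M|y'-x'|^\theta.$$
*Then, for $j_0\le j\le j_1$,*
$$w(j)\le6M2^{-\theta j}+2j_1^\chi\,\big(t+w(j_1)\big).$$

*Proof.* Choose $j_*\ge1+1/(\kappa-1)$ so large that $[\kappa j]\ge j+2/\theta$ for all $j\ge j_*$.

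Let $j<j_1$ and $j'=[\kappa j]\wedge j_1$. Take $x<y$ with $y-x\le2^{-j}$, and cells $J\ni x$, $J'\ni y$ of level $j'$. If the cells are equal or adjacent, then $|h(y)-h(x)|\le2w(j')$. Otherwise $J\times J'$ is a box, because $2^{-j}\le2^{-j'/\kappa}$. We then pass from $x$ to $y$ through the point $(x',y')$ of that box, for which $y'-x'\le3\cdot2^{-j}$. In both cases,
$$w(j)\le t+3M2^{-\theta j}+2w(j').$$

Iterate $j\mapsto j'$, and suppose that $j_1$ is first reached after $k$ steps. For $i<k$, the $i$th iterate is at least $j+2i/\theta$. It is also at least $\kappa^i$, since $[\kappa j]-\frac1{\kappa-1}\ge\kappa\big(j-\frac1{\kappa-1}\big)$. Hence $2^k\le2j_1^\chi$, and
$$w(j)\le2^k\big(t+w(j_1)\big)+3M2^{-\theta j}\sum_{i<k}2^{-i}.\qquad∎$$

We now prove the theorem. Take $j_0\ge j_*$ as in Lemma 6.2, and note that $\operatorname{osc}_Ih\le2^{j_0}w(j_0)$.

For (i), apply Lemma 6.3 with $M=0$ and $j_1=j_0\vee\lceil\log_2(1/t)\rceil$, so that $w(j_1)\le t$.

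For (ii), increase $j_0$ until no box of level at least $j_0$ contains an exceptional jump. Take $t=M=0$ and let $j_1\to\infty$. Since $h$ is Hölder, $j_1^\chi w(j_1)\to0$, so $w(j_0)=0$.

For (iii), take $t=0$ and $\theta=1$. Letting $j_1\to\infty$ gives $w(j)\le6M2^{-j}$ for all $j\ge j_0$. ∎

### 6.5. Estimates

In this subsection and the next, the assumptions of Theorem 4.1 are in force. Put
$$\ell_n=2^{-j_n},\qquad\zeta_n=\ell_n/\Lambda_n^2,\qquad\tau_n=(k_n+2)\Delta_n.$$
We shall use
$$\ell_n\ge\varepsilon_n/2\ge\Delta_n^{1/4}/2,\qquad k_n^{-1/2}+\tau_n^{1/2}+\tau_n^v\le K\varepsilon_n,\qquad j_n\le K\Lambda_n.$$
Call a jump *visible* if its absolute size exceeds $\zeta_n$.

**Lemma 6.4.** *With probability tending to one:*

*(a) no sampling interval contains two visible jumps, and none occurs between the last observation and $T$;*

*(b) on each sampling interval, $X$ minus its visible jumps oscillates by at most $\ell_n/4$;*

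*(c) for all windows within the sample,*
$$\Big|\frac1{k_n}\sum_{l=1}^{k_n}\Big(\cos\frac{\Delta^n_{i+l}X}{\sqrt{\Delta_n}}-e^{-c_{(i+l-1)\Delta_n}/2}\Big)\Big|\le K\varepsilon_n\Lambda_n.$$

*Proof.* Visible jumps have intensity at most $K\zeta_n^{-\beta}$. So (a) fails with probability at most $K\Delta_n\zeta_n^{-2\beta}\le K\Delta_n^{1-\beta/2}\Lambda_n^{4\beta}$.

On one sampling interval, the process in (b) is the sum of two terms. The first is a drift bounded by $K\Delta_n\zeta_n^{1-\beta}=o(\ell_n)$. The second is a martingale with jumps at most $\zeta_n$ and bracket at most $K\Delta_n$. Bernstein's inequality bounds the probability of failure by $2e^{-\Lambda_n^2/K}$, and there are at most $T/\Delta_n$ intervals.

For (c), fix a sampling time $t$. Put $y=\Delta_n^{-1/2}$ and $g(s)=\mathbb E(e^{\mathrm iy(X_{t+s}-X_t)}\mid\mathcal F_t)$. For $1<\beta<2$ we have
$$\int|e^{\mathrm iyx}-1-\mathrm iyx|\,F_s(dx)\le Ky^\beta.$$
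Itô's formula and (V-$v$) therefore give, for almost all $s\le\Delta_n$,
$$\big|g'(s)+\tfrac12y^2c_tg(s)\big|\le K(y+y^2\Delta_n^v+y^\beta).$$
Hence $|g(\Delta_n)-e^{-c_t/2}|\le K(\Delta_n^v+\Delta_n^{1-\beta/2})\le K\varepsilon_n$. By Azuma's inequality, the conditionally centered cosines in one window have average larger than $\Lambda_n/\sqrt{k_n}$ in absolute value with probability at most $2e^{-\Lambda_n^2/8}$. Sum over the windows. ∎

On this event, every increment with $|\Delta_i^nX|\ge\ell_n$ contains exactly one visible jump $T_p$. We say that $i$ and $p$ are *matched*. For any visible jump and its sampling interval,
$$|X_{(i-1)\Delta_n}-X_{T_p-}|\vee|X_{i\Delta_n}-X_{T_p}|\le\ell_n/4.\tag{6.4}$$
So, for a box of level at most $j_n$, each jump in $B^-$ is matched with an index in $\mathcal I(B)$. Each index in $\mathcal I(B)$ is matched with a jump in $B^+$.

Call a time $t$ *left-noisy* if at least one of the following holds:

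- $t\notin[\tau_n,T-\tau_n]$;
- $c$ oscillates by more than $\varepsilon_n\Lambda_n^2$ on $[t-\tau_n,t)$;
- $X$ has a jump of absolute size at least $\ell_n/2$ in $[t-\tau_n,t)$.

Call it *right-noisy* if $c$ oscillates by more than $\varepsilon_n\Lambda_n^2$ on $[t,t+\tau_n]$. A jump, and the index matched with it, are *quiet* if the jump time is neither. By Lemma 6.4(c) and the bounds on $c$, quiet matched pairs satisfy
$$|\widehat d_i-d_p|\le K\varepsilon_n\Lambda_n^2.\tag{6.5}$$

**Lemma 6.5.** *On $\Omega_I(a)$, outside an event of probability tending to zero, all indices in $\mathcal I_0$ are quiet. Moreover, for each box of level at most $j_n$, at most one eighth of the indices in $\mathcal I(B)$ are not quiet.*

*Proof.* *Step 1.* The indicator $Z_t$ of being left-noisy is predictable. By (V-$v$) and (S-$\beta$), for $t\in[\tau_n,T-\tau_n]$ and any stopping time $S$,
$$\mathbb E(Z_t\mid\mathcal F_{t-\tau_n})\le K(\Lambda_n^{-4}+\tau_n\ell_n^{-\beta})\le K\Lambda_n^{-4},\qquad\mathbb P(S\text{ is right-noisy}\mid\mathcal F_S)\le K\Lambda_n^{-4}.\tag{6.6}$$
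The expected number of nonquiet jumps of absolute size at least $1/(2\Lambda_n)$ is thus at most $K\Lambda_n^\beta(\Lambda_n^{-4}+\tau_n)\to0$. This settles $\mathcal I_0$ and all boxes with $2^{-j}\ge1/\Lambda_n$.

*Step 2.* Fix a box of level $j\in(\log_2\Lambda_n,j_n]$, and let $J^+$ be its enlarged left cell. Jumps in $B^+$ have size at least $\ell/2$, and their intensity is at most $K(\bar N_B/\ell)1_{J^+}(X_{t-})$.

By (6.6) and Chebyshev's inequality, for $t\in[\tau_n,T-\tau_n]$,
$$\mathbb E\big(Z_t1_{J^+}(X_t)\mid\mathcal F_{t-\tau_n}\big)\le\varphi(X_{t-\tau_n}),\qquad\varphi(x)=K\Big(\Lambda_n^{-4}\wedge\frac{\tau_n}{\operatorname{dist}(x,J^+)^2}\Big).$$
We have $\|\varphi\|_1\le K(\ell\Lambda_n^{-4}+\tau_n^{1/2}\Lambda_n^{-2})\le K\ell\Lambda_n^{-2}$. Lemma 6.1 then gives
$$\mathbb E\Big(\int_S^TZ_t1_{J^+}(X_t)\,dt\,\Big|\,\mathcal F_S\Big)\le3\tau_n+K\ell\Lambda_n^{-2}\le K\ell\Lambda_n^{-2}.$$
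So the $\mathcal F_S$-conditional mean number of left-noisy jumps in $B^+$ after $S$ is at most $K\bar N_B\Lambda_n^{-2}$. By (6.6) and Lemma 6.1, the corresponding bound for right-noisy jumps is $K\bar N_B\Lambda_n^{-4}$.

*Step 3.* Let $A_t$ count two kinds of jumps in $B^+$: the left-noisy ones up to time $t$, and those up to time $t-\tau_n$ that are right-noisy but not left-noisy. The process $A$ is adapted, and $A_\infty$ is the number of nonquiet jumps in $B^+$.

At most one jump of the second kind lies in $[S-\tau_n,S]$, since the later of two would be left-noisy. Therefore
$$\mathbb E(A_\infty-A_{S-}\mid\mathcal F_S)\le M_B:=2+K\bar N_B\Lambda_n^{-2}.$$
By (6.1), $\mathbb P(A_\infty>8jM_B)\le2e^{-4j}$. The sum of these probabilities over all boxes with $j>\log_2\Lambda_n$ tends to $0$. Uniformly over these boxes,
$$8jM_B/\bar N_B\le16j2^{-\alpha j}+Kj_n\Lambda_n^{-2}\to0.$$
On the other hand, $\#\mathcal I(B)\ge e_a\bar N_B$ by Lemma 6.2, as soon as $j_0\le\log_2\Lambda_n$. ∎

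### 6.6. Proof of Theorem 4.1

Fix $a$ and work on $\Omega_I(a)$. Let $G_n$ be the event on which the conclusions of Lemmas 6.4 and 6.5 hold. Take $j_0$ as in Lemma 6.2, increased if necessary to exceed $j_*(\kappa,\alpha/2)$.

*Step 1: the null hypothesis.* Let $H$ be a Lipschitz solution of (2.1), with $H(0)=0$. For large $n$, its Lipschitz constant is at most $\Lambda_n$. On $G_n$, (6.4) and (6.5) give, for every quiet index,
$$R_i(H)\le t_n:=K\varepsilon_n\Lambda_n^2.$$
Hence $Q_n(\widehat H_n)\le Q_n(H)\le t_n$. This proves the first claim in (ii).

In a box of level between $j_0$ and $j_n$, at least half of the indices have $R_i(\widehat H_n)\le t_n$, so one of these is quiet. Apply Lemma 6.3 to $\widehat H_n-H$, with $t=2t_n$, $M=0$ and $j_1=j_n$. We obtain
$$\operatorname{osc}_I(\widehat H_n-H)\le2^{j_0+1}j_n^\chi\,(2t_n+2\Lambda_n\ell_n).$$
This proves (i). All the bounds used are uniform in the stated sense.

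*Step 2: the alternative.* Suppose the second claim in (ii) fails. Then, for some $a$, there is a set of positive probability in $\Omega_I^{\rm int}\cap\Omega_I(a)$ on which $G_n\cap C_n^c$ occurs infinitely often. Fix such a path, with $j_0<\infty$ and $\Sigma=\sum_pd_p^2<\infty$, and argue along those $n$.

Consider a box of level $j\in[j_0,j_n]$. At least half of its indices have $R_i(\widehat H_n)\le\varepsilon_n\Lambda_n^3$. At most one eighth are not quiet. At most one eighth are matched with a jump for which $d_p^2>8\Sigma/\#\mathcal I(B)$. Since $\#\mathcal I(B)\ge e_a2^{\alpha j}$ and $\Delta_i^nX\ge2^{-j}$, some index satisfies, for large $n$,
$$|\widehat H_n(X_{i\Delta_n})-\widehat H_n(X_{(i-1)\Delta_n})|\le2\varepsilon_n\Lambda_n^3+M|\Delta^n_iX|^{\alpha/2},\qquad M=\sqrt{8\Sigma/e_a}.$$
By Lemma 6.3, the modulus of $\widehat H_n$ satisfies $w(j)\le6M2^{-\alpha j/2}+o(1)$, uniformly in $j\ge j_0$. By the Arzelà–Ascoli argument, a subsequence of $\widehat H_n$ converges uniformly to a Hölder function $H$.

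Each jump inside $I$ is, for large $n$, matched with an index in $\mathcal I_0$. That index is quiet and has $R_i(\widehat H_n)\le\varepsilon_n\Lambda_n^3$. Passing to the limit with (6.4) and (6.5) gives $D_pH=d_p$. This contradicts the definition of $\Omega_I^{\rm int}$. ∎

### 6.7. Proof of Theorem 4.2

*Step 1: the models.* Let $\tau_n=(k_n+2)\Delta_n$, so that $\tau_n^v\asymp k_n^{-1/2}\asymp\bar\varepsilon_n$. Define
$$X^n=M+Y,\qquad M=\int\sigma\,dW,\qquad\log c_t=A_t-\frac1{\tau_n}\int_{t-\tau_n}^tA_s\,ds,$$
where $A_s=0$ for $s<0$ and
$$A=\eta_nY\ \text{ in case (i)},\qquad A_t=\sum_{s\le t}\big(H_n(X^n_s)-H_n(X^n_{s-})\big)\ \text{ in case (ii)}.$$
In both cases (2.1) holds with $H=H_n$.

Write $\operatorname{Var}$ for total variation on $[0,T]$. In case (ii), $\operatorname{Var}(A)\le K\operatorname{Var}(Y)<\infty$. The map $x\mapsto H_n(x+y)-H_n(x)$ has Lipschitz constant at most $K_n|y|$. After localizing $\operatorname{Var}(Y)$, the system has functional Lipschitz coefficients, so it has a unique strong solution [16, Chapter V]. In case (ii), constants may also depend on $\psi$.

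*Step 2: a comparison.* Let $(\mathcal H_i)$ be a filtration, with $Y$ being $\mathcal H_0$-measurable. Suppose that $\xi_i$ is $\mathcal H_i$-measurable, with conditional law $\mathcal N(0,v_i\Delta_n)$ given $\mathcal H_{i-1}$, and that
$$\sum_i(\log v_i)^2\xrightarrow{\mathbb P}0.\tag{6.7}$$
Then the laws of $(Y,(\xi_i))$ and $(Y,(\Delta^n_iW))$ merge in total variation.

Indeed, fix $\rho\in(0,1)$. Replace $\xi_i$ by $\xi_i/\sqrt{v_i}$ from the first index at which the partial sum in (6.7) exceeds $\rho$. This index is predictable, and with probability tending to one nothing is changed. We have $\frac12(x-1-\log x)\le(\log x)^2$ for $|\log x|\le1$. By the chain rule and convexity, the modified law has relative entropy at most $\rho$ with respect to the reference law. Apply Pinsker's inequality and let $\rho\to0$.

*Step 3: case (i).* Here $c$ is a function of $Y$. Take $\xi_i=\Delta^n_iM$, and let $v_i$ be the average of $c$ over the $i$th sampling interval. Then $|\log v_i|$ is at most $\eta_n$ times the oscillation of $Y$ on $[(i-1)\Delta_n-\tau_n,i\Delta_n]$. By Doob's inequality,
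$$\mathbb E\sum_i(\log v_i)^2\le K\eta_n^2\tau_n/\Delta_n\to0.$$
Step 2 applies.

*Step 4: the size of $A$ in case (ii).* Until the variation of $A$ exceeds $1$, we have $|\log c|\le1$, and Lemma 6.1 applies up to that time.

Let $u=N\eta_n^{1/\beta}$. The expected number of jumps larger than $u$ with an endpoint in $[-\eta_n,\eta_n]$ is at most $K\eta_nu^{-\beta}=KN^{-\beta}$. The smaller jumps contribute to the variation of $A$, in mean, at most
$$K\eta_n^{m-1}\cdot\eta_n\cdot u^{1-\beta}=KN^{1-\beta}\eta_n^{m-1+1/\beta}.$$
As $N$ is arbitrary,
$$\operatorname{Var}(A)=O_{\mathbb P}\big(\eta_n^{m-1+1/\beta}\big)=o_{\mathbb P}(\bar\varepsilon_n).$$
Now $|\log c_t|$ is at most the variation of $A$ on $(t-\tau_n,t]$. So the variables $v_i=c_{(i-1)\Delta_n}$ satisfy
$$\sum_i(\log v_i)^2\le(k_n+3)\operatorname{Var}(A)^2\xrightarrow{\mathbb P}0.$$
Also $\operatorname{Var}(\log c)\le2\operatorname{Var}(A)\le K\operatorname{Var}(Y)$. By dominated convergence, $\mathbb E\operatorname{Var}(\log c)\to0$.

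*Step 5: Gaussian approximation in case (ii).* We interpolate along the heat semigroup. The process $W$ remains a Brownian motion for the filtration $\mathcal G_t=\sigma(Y,\,W_s:s\le t)$. Let $g$ be smooth, with bounded derivatives and $|g|\le1$. With $U$ standard normal, set
$$\Phi(t,x,l)=\mathbb E\,g\big(x+e^{l/2}\sqrt{i\Delta_n-t}\;U\big).$$
Then
$$\partial_t\Phi+\tfrac12e^l\partial_x^2\Phi=0,\qquad|\partial_l\Phi|\le\tfrac12\mathbb E|U^2-1|\le1.$$
Apply Itô's formula to $\Phi(t,M_t-M_{(i-1)\Delta_n},\log c_t)$ on the $i$th sampling interval. Apart from a martingale, the only remaining term is bounded by the variation of $\log c$ on that interval.

Consequently, given $\mathcal G_{(i-1)\Delta_n}$, the total variation distance between the law of $\Delta^n_iM$ and $\mathcal N(0,v_i\Delta_n)$ is at most the conditional mean of this variation. Successive maximal couplings, using independent uniform variables, produce $\xi_i$ as in Step 2 with
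$$\mathbb P(\xi_i\ne\Delta^n_iM\text{ for some }i)\le\mathbb E\operatorname{Var}(\log c)\to0.$$
Since $\Delta^n_iX^n=\Delta^n_iM+\Delta^n_iY$, the total variation claim follows.

*Step 6: the assumptions.* Let $S_n$ be the first time at which $|A|>\tau_n^v$. In both cases $\sup_{t\le T}|A_t|=o_{\mathbb P}(\bar\varepsilon_n)$, so $\mathbb P(S_n\le T)\to0$.

From time $S_n$ on, freeze $A$ at the value $A_{S_n}$ in case (i), and at $A_{S_n-}$ in case (ii). For large $n$, the frozen process is bounded by $2\tau_n^v$. Its moving average is therefore $v$-Hölder with constant $4$. The frozen process is a stopped multiple of $Y$ in case (i), and its variation is dominated by $K$ times that of $Y$ in case (ii). So the resulting model satisfies (S-$\beta$) and (V-$v$) with constants independent of $n$.

Finally, $X^n\to X^0$ and $c\to1$ uniformly on $[0,T]$ in probability. By (6.2), the local Hölder norms of the local times are tight. The local times of $X^n$ therefore converge in probability, uniformly on compact sets, to those of $X^0$. The Lévy process $X^0$ has a Gaussian part, so its local time at its starting point is a.s. positive. The claim about $\Omega_I(a)$ follows by continuity, on taking $I$ and $a$ small. ∎
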